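\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,geometry,url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\np}{\ensuremath{\mathcal{NP}}}
\newcommand{\pp}{\ensuremath{\mathcal{P}}}
\newcommand{\lead}{\ensuremath{\mathcal L}}
\newcommand{\foll}{\ensuremath{\mathcal F}}
\newcommand{\tw}{\tilde w}
\newcommand{\tp}{\tilde p}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\code}{\operatorname{code}}

\title[The Stackelberg Subset Sum Game with an Optimal Follower]
{Pseudopolynomial Approximation Thresholds for the Stackelberg Subset Sum Game
with an Optimal Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Stackelberg Subset Sum game of Pferschy, Nicosia and Pacifici, a leader
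revises the coefficients of some of $n$ items, either in the objective function
or in the capacity constraint, and collects the change on the items that a
follower then packs. Against a greedy follower, both versions can be solved in
pseudopolynomial time. We determine what pseudopolynomial time achieves against
a follower who packs optimally and breaks ties in favor of the leader.

A uniform margin gives approximation ratio $1+\ln n$ for control of the
objective and $n$ for control of the constraint. We prove that, for every fixed
$\eps>0$, the respective ratios $(1-\eps)\ln n$ and $n^{1-\eps}$ are \np-hard to
achieve. This holds even if no number exceeds $n^{10}$, so that the follower's
own problem is easy. For unrestricted binary input the second lower bound
becomes $\Sigma_2^p$-hardness. If the leader controls the constraint and
collects the full revised weights, the game can instead be solved exactly in
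pseudopolynomial time, although it is $\Sigma_2^p$-hard for binary input.

For control of the objective we also give, for every fixed $\eps>0$, a
polynomial-time algorithm whose additive error is at most $\eps$ times the
optimal value of the unrevised instance. All algorithms apply to general
knapsack instances.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{Stackelberg pricing game}, a \emph{leader} \lead{} fixes some
coefficients of an optimization problem, a \emph{follower} \foll{} solves the
problem, and \lead{} is paid for those of its items that appear in the solution.
The basic general result on such games is due to Briest, Hoefer and Krysta
\cite{bhk} and to Balcan, Blum and Mansour \cite{bbm}: if the prices enter the
follower's objective, then one common price for all items earns a logarithmic
fraction of the optimal revenue. Briest \textit{et al.}\ \cite[Section~5]{bhk}
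expressed the belief that this is essentially best possible, even for a single
follower with a polynomially solvable problem, and left a matching lower bound
open. The published inapproximability factors known to us for that setting are
constants, such as $2-\eps$ for shortest paths \cite{bckln}. See also \cite{bks}
for the hardness of deciding whether the single-price guarantee can be exceeded.

The Subset Sum Problem (SSP) asks for a subset of $n$ weighted items that fills a
capacity $c$ as far as possible. It is the case of the binary knapsack problem
(KP) in which profits equal weights, and both problems can be solved in $O(nc)$
time \cite{kpp}. Pferschy, Nicosia and Pacifici \cite{pnp18} introduced a
Stackelberg game on SSP in which \lead{} revises its items either in the
objective (\emph{Objective-control}) or in the constraint
(\emph{Constraint-control}). In their example of a trader and a client with a
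limited budget, the trader either withholds part of the return of a product or
adds a surcharge to its cost. Following \cite{bghv}, they let \foll{} run the
{\sc Greedy} heuristic. They showed that neither model has a polynomial-time
constant-factor approximation unless $\pp=\np$, but that the models can be solved
exactly in $O(nc^2)$ and $O(n^{3/2}c)$ time, respectively. Their paper ends with
two open directions: general profits, and a follower who optimizes exactly.

Later work treats weight control in KP for greedy and fractional followers
\cite{pnp19}, and profit control for greedy and optimal followers \cite{pnps}.
Gr\"une, Henke, Rotenberg and Wulf \cite{ghrw} proved that profit control with an
optimal follower is $\Sigma_2^p$-complete. For a knapsack problem, however,
hardness with large numbers is only part of the answer. Caprara, Carvalho, Lodi
and Woeginger \cite{cclw} studied three other $\Sigma_2^p$-complete bilevel
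knapsack problems: two of them become polynomial for unary input, and the third
has an approximation scheme. Small numbers are also the case in which a
computationally bounded follower can afford to be optimal.

In this paper we determine what the leader can achieve in pseudopolynomial time
against an optimal follower, for all three payoffs considered in \cite{pnp18}.
Ties are broken in favor of \lead{}, and $\eps>0$ is an arbitrary constant.
\begin{enumerate}
\item For Objective-control, the single-price ratio $1+\ln n$ cannot be improved
to $(1-\eps)\ln n$ unless $\pp=\np$. This confirms the belief of \cite{bhk}, with
the sharp constant, for a follower who only solves a knapsack problem with small
weights.
\item For Constraint-control, a uniform surcharge has ratio $n$, and this cannot
be improved to $n^{1-\eps}$ unless $\pp=\np$.
\item The variant of Constraint-control in which \lead{} collects the full
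revised weights can be solved exactly.
\end{enumerate}
The algorithms work for KP, and the lower bounds hold for SSP with numbers at
most $n^{10}$. Both lower bounds come from one elementary reduction from
{\sc Independent Set}. The obstacle is that a knapsack constraint with small
weights sees only $O(\log n)$ bits of information about a set of items, whereas
large gaps require it to recognize large sets. We overcome this by placing the
items on the moment curve, where a set composed of few kinds of items is
identified by its weight, however many items it has.

Section~\ref{sec:problem} fixes the notation. Sections~\ref{sec:obj}
and~\ref{sec:con} deal with the two models, and Section~\ref{sec:variant} with
the variant. There we also prove that, for binary input, approximating
Constraint-control within $n^{1-\eps}$ and solving the variant exactly are both
$\Sigma_2^p$-hard. Section~\ref{sec:additive} gives a polynomial-time scheme with
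additive error for Objective-control, which does not need to know the algorithm
of a sufficiently accurate follower. Section~\ref{sec:concl} lists some open
questions.

\subsection{Problem Definition}\label{sec:problem}

The set $N$ of $n$ items is partitioned into a set $L$ of $\ell\ge1$
\lead-items and a set $F$ of \foll-items. Profits $p_j$, weights $w_j$ and the
capacity $c$ are positive integers. In an \emph{SSP instance}, $p_j=w_j$ for all
$j$. For a vector $v$ we write $v(A)=\sum_{j\in A}v_j$. A \emph{strategy} of
\lead{} consists of nonnegative real revised coefficients for the items of $L$.
The coefficients of $F$ never change.

\smallskip\noindent
{\em 1. Objective-control}: \lead{} chooses profits $\tp_j\ge0$. The
\emph{margin} of item $j$ is $d_j=p_j-\tp_j$, and the leader's problem is
\begin{equation}\label{eq:obj}
\sup_{\tp,\,A}\ d(A)\quad\mbox{s.t.}\quad
A\in\arg\max\{\tp(B): B\subseteq N,\ w(B)\le c\}.
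\end{equation}

\smallskip\noindent
{\em 2. Constraint-control}: \lead{} chooses weights $\tw_j\ge0$. The margin of
item $j$ is $d_j=\tw_j-w_j$, and the leader's problem is
\begin{equation}\label{eq:con}
\sup_{\tw,\,A}\ d(A)\quad\mbox{s.t.}\quad
A\in\arg\max\{p(B): B\subseteq N,\ \tw(B)\le c\}.
\end{equation}

\smallskip
On SSP instances these are the bilevel programs of \cite{pnp18}. Margins vanish
on $F$ and may be negative on $L$. An optimal set $A$ for \foll{} is a
\emph{response}, and $d(A)$ is its \emph{gain}. The gain of a strategy is the
largest gain of a response to it. The value of the leader's problem is denoted by
$\OPT$, and zero margins show that $\OPT\ge0$. An algorithm has \emph{ratio}
$\rho$ if it returns a strategy of gain at least $\OPT/\rho$. It is
\emph{pseudopolynomial} if its running time is polynomial in $n$ and the largest
input number.

We write $Z$ for the optimal value of the unrevised KP, $z_0$ for its optimal
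value on the items of $F$ alone, and $H_k=\sum_{i=1}^k1/i$.

\section{Objective-control model}\label{sec:obj}

The dynamic programs of \cite{pnp18} work because {\sc Greedy} reacts only to the
total weight of the sets that \lead{} puts before it. An optimal follower also
examines their subsets.

\begin{example}\label{ex}
Take an SSP instance with $c=100$, \foll-items of weights $80,89,97$ and
\lead-items of weights $5,10,10,15$. The follower can secure $97$, so
$\OPT\le3$. Each of the pairs $\{10,10\}$ and $\{5,15\}$ fills the knapsack
together with the item $80$. The first pair earns at most $2$: if one of its
items has margin above $1$, then \foll{} prefers the other one together with the
item $89$. The second pair earns $3$, with margins $3/2$ and with $\tp_j=0$ on
the two items of weight $10$.
\end{example}

A logarithmic ratio can be reached without telling such sets apart. The next
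theorem is the single-price bound of \cite{bbm,bhk}. We repeat its short proof in
the present setting.

\begin{theorem}\label{th:objalg}
For the Objective-control problem \eqref{eq:obj}, a strategy of gain at least
$\OPT/H_\ell$ can be computed in $O(n\ell c)$ time.
\end{theorem}
\begin{proof}
Every response $A$ has $\tp(A)\ge z_0$ and $p(A)\le Z$, so $\OPT\le Z-z_0$.
Dynamic programming gives, for all $k$, the largest profit $z_k$ of a feasible
set with exactly $k$ \lead-items. Assume $Z>z_0$. Let $0=k_0<\dots<k_r$ be the
breakpoints of the upper concave envelope of the points $(k,z_k)$, up to its
first maximum, and let $\lambda_i>0$ be its slope between $k_{i-1}$ and $k_i$.

For $\tp_j=\max\{p_j-\lambda_i,0\}$, $j\in L$, the follower's optimal value is
$\max_k(z_k-\lambda_ik)$. It is attained by a set with $k_i$ \lead-items, all of
which satisfy $p_j\ge\lambda_i$. Hence the gain is at least $\lambda_ik_i$. The
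best index $i$ suffices, since
\[
Z-z_0=\sum_{i=1}^r\lambda_ik_i\,\frac{k_i-k_{i-1}}{k_i}
\le H_\ell\max_i\lambda_ik_i. \qedhere
\]
\end{proof}

For the lower bound we amplify the difference between the two pairs of
Example~\ref{ex}. In an SSP instance, the \emph{slack} of a set $A\subseteq N$ is
$\sigma(A)=c-w(A)$. Let $K$ be a positive integer. The instance \emph{realizes} a
collection $\mathcal R$ of pairs, with bound $K$, if $w_j\ge K$ for all $j\in L$
and
\[
\mathcal R=\{(A\cap L,\sigma(A)): A\subseteq N,\ 0\le\sigma(A)<K\}.
\]
We also say that the set $A$ realizes the pair $(A\cap L,\sigma(A))$.

A \emph{ladder} of height $s$ is a sequence $\T_0=\{\emptyset\},\T_1,\dots,\T_s$
of families of subsets of $L$. Realizing it \emph{with slacks}
$\sigma_0,\dots,\sigma_s$ means realizing
$\{(T,\sigma_t):0\le t\le s,\ T\in\T_t\}$. We use two opposite properties.
\begin{itemize}
\item A nonempty set $S\in\T_s$ is \emph{isolated} if $(\emptyset,0)$ and $(S,s)$
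are the only pairs $(T,t)$ with $T\subseteq S$ and $T\in\T_t$.
\item The ladder is \emph{divisible} if, for all $t\ge1$ and $T\in\T_t$, there
are subsets $T_1,\dots,T_r\in\T_{t-1}$ of $T$, with $r\ge1$, and a number
$\theta\in[0,1-1/t]$ such that each item of $T$ lies in exactly $\theta r$ of
these subsets.
\end{itemize}
In the second case, margins of arbitrary signs satisfy
\begin{equation}\label{eq:avg}
\frac1r\sum_{i=1}^r d(T_i)=\theta\, d(T).
\end{equation}
The following lemma is the main construction of the paper.

\begin{lemma}\label{lem:ladder}
Fix $\eps>0$. With every graph $G=(V,E)$ and integer $2\le k\le|V|$ one can
associate a ladder of height $s\ge2$ with the following properties.
\begin{enumerate}
\item[(i)] If $G$ has an independent set of size $k$, the ladder has an isolated
set. Otherwise it is divisible.
\item[(ii)] Let $K=2s^2$. For any integers $\sigma_0,\dots,\sigma_s\in[0,K)$, the
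ladder is realized with these slacks and bound $K$ by an SSP instance in which
$n\ge|V|$, $s\ge n^{1-\eps}$, and no number exceeds $n^{10}$.
\end{enumerate}
The height $s$ and the instance can be computed in time polynomial in $|V|$.
\end{lemma}
\begin{proof}
Fix an integer $\kappa\ge42$ with $5/(\kappa+2)\le\eps$. By adding vertices
adjacent to all others, we may assume that $V=\{1,\dots,m\}$, where $m$ is a
power of two and $\kappa\log_2m+2\le m$. Put
\[
M=m^\kappa,\qquad s=m^{\kappa-3}.
\]
The set $L$ contains $M$ items of \emph{type} $v$ for each $v\in V$. Let
$\tau(j)$ be the type of item $j$. The \emph{moment vector} $\mu(T)$ of
$T\subseteq L$ has the seven entries
\[
\mu_i(T)=\sum_{j\in T}\tau(j)^i\le Mm^7,\qquad i=0,\dots,6.
\]
A \emph{block} is a set of items of a single type whose size is zero or a power
of two. There are $\log_2M+2\le m$ possible sizes.

For $1\le t<s$, let $\T_t$ consist of all disjoint unions $X\cup Y\cup P$ in
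which $P$ is a block and, for some edge $uv$, the set $X$ consists of $t$ items
of type $u$ and $Y$ consists of $t$ items of type $v$. Let $\T_s$ consist of the
sets of size $kM$ whose seven moments are all divisible by $M$.

\smallskip\noindent\emph{Proof of (i).}
Given an independent set of size $k$, let $S$ consist of all items of these $k$
types. Then $S\in\T_s$, and its proper subsets are too small to lie in $\T_s$. No
subset lies in $\T_t$ for $1\le t<s$, since that would require an edge. So $S$ is
isolated.

Now suppose that there is no such independent set. First let
$T=X\cup Y\cup P\in\T_t$ with $1\le t<s$, where $X=\{x_1,\dots,x_t\}$ and
$Y=\{y_1,\dots,y_t\}$. The sets
\[
\{x_1,y_1\},\ \dots,\ \{x_{t-1},y_{t-1}\},\ \{x_t,y_t\}\cup P
\]
partition $T$. Their complements in $T$ belong to $\T_{t-1}$ and give
$\theta=1-1/t$.

Next let $T\in\T_s$. Call a type \emph{heavy} if $T$ has at least $M/m=m^2s$
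items of it. The other types contribute fewer than $M$ items altogether, so the
heavy types contribute more than $(k-1)M$. Hence at least $k$ types are heavy,
and two of them, $u$ and $v$, are adjacent. Take $m^2$ disjoint subsets of $T$,
each consisting of $s-1$ items of type $u$ and $s-1$ items of type $v$. By binary
expansion, the remaining items of each type split into at most $m$ blocks. Add at
most one of these blocks to each of the $m^2$ subsets, using all blocks. This
partitions $T$ into $m^2$ members of $\T_{s-1}$ and gives
$\theta=1/m^2\le1-1/s$.

\smallskip\noindent\emph{Proof of (ii).}
For $t<s$ let $\M_t=\{\mu(T):T\in\T_t\}$. For $t\ge1$ such a vector is determined
by an edge, a type and a block size, so we can list $\M_t$, and
$|\M_t|\le m^4/2$. Let $\M_s$ consist of the $m^{42}$ vectors
$(kM,\nu_1M,\dots,\nu_6M)$ with $\nu_i\in\{1,\dots,m^7\}$. We claim that, for
all $T\subseteq L$ and all $t$,
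\begin{equation}\label{eq:moments}
T\in\T_t\iff\mu(T)\in\M_t .
\end{equation}
Only the implication from right to left for $1\le t<s$ needs an argument. We use
the classical proof that cyclic polytopes are neighborly \cite{gale}. Suppose
that $\mu(T)=\mu(T')$ with $T'\in\T_t$. Then
$\sum_{j\in T}g(\tau(j))=\sum_{j\in T'}g(\tau(j))$ for every polynomial $g$ of
degree at most $6$. The set $W$ of types in $T'$ has at most three elements. The
choice $g(x)=\prod_{v\in W}(x-v)^2$ shows that all types in $T$ belong to $W$.
The Lagrange interpolation polynomials of $W$ then show that $T$ and $T'$ have
equally many items of each type. Hence $T\in\T_t$.

Let $b=m^{\kappa+8}$, $Q=b^7$ and $\code(\mu)=\sum_{i=0}^6\mu_ib^i$. All vectors
considered above have entries in $[0,b)$, so on them $\code$ is injective, with
values in $[0,Q)$. Set $c=3KQ$ and $w_j=K\code(\mu(\{j\}))\ge K$ for $j\in L$.
Thus $w(T)=K\code(\mu(T))<KQ$ for $T\subseteq L$. For each $t$ and each
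$\mu\in\M_t$, create an \foll-item $(t,\mu)$ of weight
\[
c-K\code(\mu)-\sigma_t>2KQ .
\]
A set without \foll-items has slack above $K$, and a set with at least two has
negative slack. The set formed by $T\subseteq L$ and the item $(t,\mu)$ has slack
\[
K\bigl(\code(\mu)-\code(\mu(T))\bigr)+\sigma_t .
\]
This lies in $[0,K)$ exactly when $\mu(T)=\mu$, and then it equals $\sigma_t$. By
\eqref{eq:moments}, the instance realizes the ladder.

Finally, $|L|=m^{\kappa+1}$ and $|F|\le sm^4/2+m^{42}\le m^{\kappa+1}$. So
$m^{\kappa+1}\le n\le m^{\kappa+2}$, which gives
$s\ge n^{(\kappa-3)/(\kappa+2)}\ge n^{1-\eps}$. The largest number is
$c=6m^{9\kappa+50}\le m^{10(\kappa+1)}\le n^{10}$.
\end{proof}

We now space the slacks harmonically, as in the standard tight example for a
single price \cite{bhk}. The resulting gap does not depend on tie-breaking, and
it also applies to a follower who runs an FPTAS with high accuracy.

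\begin{theorem}\label{th:objhard}
For every fixed $\eps\in(0,1)$, it is \np-hard to approximate the
Objective-control problem \eqref{eq:obj} within $(1-\eps)\ln n$, even on SSP
instances in which no number exceeds $n^{10}$. This remains true if margins must
be nonnegative. It also remains true if \foll{} runs any deterministic
polynomial-time algorithm with relative error at most $n^{-11}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:ladder}, with $\eps/2$ in place of $\eps$, to an instance of
{\sc Independent Set}. Use the slacks
\[
\sigma_t=h_s-h_t,\qquad\mbox{where } h_t=\sum_{i=1}^t\lfloor s/i\rfloor\le s^2.
\]
Since $\tp(A)=c-\sigma(A)-d(A)$, the follower minimizes the \emph{cost}
$\sigma(A)+d(A)$ subject to $\sigma(A)\ge0$. Let $A$ be any feasible set with
relative error at most $n^{-11}$. If $d(A)\ge0$, then $\tp(A)\le c\le n^{10}$, so
the cost of $A$ exceeds the minimum by at most $2/n<1$.

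Suppose that the ladder has an isolated set $S$. Put $d_j=(h_s-1)/|S|$ on $S$,
which is allowed because $w_j\ge K>h_s$, and put $\tp_j=0$ on $L\setminus S$. All
margins are nonnegative. A set realizing $(S,\sigma_s)$ has cost $h_s-1$. Every
other feasible set contains an item of $L\setminus S$, or has slack at least $K$,
or realizes $(\emptyset,\sigma_0)$. In each case its cost is at least $h_s$.
Hence $A$ realizes $(S,\sigma_s)$, and the gain is
\[
h_s-1\ge sH_s-(s-1)-1\ge s(\ln s-1).
\]

Suppose instead that the ladder is divisible. Consider any strategy, and assume
$d(A)>0$. Comparison with a set realizing $(\emptyset,\sigma_0)$ gives
$\sigma(A)<h_s+1\le K$. So $T=A\cap L$ belongs to some $\T_t$ with
$\sigma(A)=\sigma_t$, and $t\ge1$ because $T\ne\emptyset$. For the subsets
$T_1,\dots,T_r$ provided by divisibility, comparison with a set realizing
$(T_i,\sigma_{t-1})$ gives
\[
\sigma_t+d(T)\le\sigma_{t-1}+d(T_i)+2/n .
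\]
Averaging over $i$ and using \eqref{eq:avg}, we obtain
\[
d(T)/t\le(1-\theta)\,d(T)\le s/t+2/n .
\]
So the gain is at most $(1+2/n)s$.

The quotient $(\ln s-1)/(1+2/n)$ of the two bounds exceeds $(1-\eps)\ln n$ for
all large $n$. The gain of a given strategy can be computed in polynomial time:
either run the follower's algorithm, or maximize $(\tp(A),d(A))$
lexicographically by dynamic programming over the weights. An algorithm with
ratio $(1-\eps)\ln n$ would therefore decide {\sc Independent Set}.
\end{proof}

The same proof applies to the minimization games of \cite{bhk}. Declare the sets
with slack in $[0,K)$ feasible, give the item $(t,\mu)$ the fixed cost
$\sigma_t$, and regard $d_j\ge0$ as the price of $j$. The follower's problem is
still polynomial, and both bounds on the gain are unchanged.

\section{Constraint-control model}\label{sec:con}

In Problem~\eqref{eq:con}, the margins do not change how \foll{} ranks the sets.
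They only decide which sets \foll{} can afford. The envelope argument of
Theorem~\ref{th:objalg} is then unavailable, and a uniform margin gives a weaker
guarantee.

\begin{theorem}\label{th:conalg}
For the Constraint-control problem \eqref{eq:con}, a strategy of gain at least
$\OPT/\ell$ can be computed in $O(n\ell c)$ time, and also in polynomial time
with an \np{} oracle.
\end{theorem}
\begin{proof}
For $k\ge1$, let $\omega_k$ be the least original weight of a set with exactly
$k$ \lead-items and profit at least $z_0$. The value $z_0$ and all values
$\omega_k\le c$ are found by dynamic programming, or by binary search with the
oracle. A response $A$ with $k\ge1$ \lead-items has $p(A)\ge z_0$, and therefore
\[
d(A)\le c-w(A)\le c-\omega_k .
\]
If no $\omega_k$ is below $c$, then $\OPT=0$. Otherwise let $k$ maximize
$\lambda=(c-\omega_k)/k$, so that $\OPT\le\ell\lambda$. Put $\tw_j=w_j+\lambda$
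for all $j\in L$. The set defining $\omega_k$ is feasible and is at least as
profitable as every feasible subset of $F$. So some response contains an
\lead-item, and the gain is at least $\lambda$.
\end{proof}

This bound is essentially optimal for both kinds of algorithms. To treat the
oracle case we need a way to realize ladders with large numbers.

\begin{lemma}\label{lem:circuit}
Let $K\ge2$ be a power of two. Let $C$ be a Boolean circuit of size $|C|$,
counting its inputs, which reads the incidence vector of a set $T\subseteq L$,
the bits of an integer $\sigma\in[0,K)$, and a string $y$. In polynomial time one
can construct an SSP instance with $O(|C|)$ items that realizes
$\{(T,\sigma):C(T,\sigma,y)=1\mbox{ for some }y\}$ with bound $K$.
\end{lemma}
\begin{proof}
Convert $C$ to a 3-CNF formula by introducing a variable for each gate, and apply
the textbook reduction to SSP \cite[Section~34.5.5]{clrs}. It produces positive
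integers $a_j$, one per literal and two per clause, and a target $\beta$. Every
subset of sum $\beta$ selects one literal of each variable, and the assignments
arising in this way are exactly the satisfying ones.

Identify $L$ with the positive literals of the variables that describe $T$. Let
$e_j=2^i$ if $j$ is the positive literal of the bit of $\sigma$ of value $2^i$,
and let $e_j=0$ otherwise. Put $w_j=Ka_j-e_j$ and $c=K\beta$. Then
$\sigma(A)=K(\beta-a(A))+e(A)$ with $0\le e(A)<K$. So the slack lies in $[0,K)$
exactly when $a(A)=\beta$, and then it is the integer encoded by $A$.
\end{proof}

We reduce from the $\Sigma_2^p$-complete problem of deciding
$\exists\xi\in\{0,1\}^m\ \forall y:\varphi(\xi,y)$ for a Boolean formula
$\varphi$ \cite{stock}. Call $\xi$ \emph{refuted} if $\varphi(\xi,y)$ is false
for some $y$.

\begin{theorem}\label{th:conhard}
For every fixed $\eps\in(0,1)$, distinguishing $\OPT\le1$ from
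$\OPT>n^{1-\eps}$ in the Constraint-control problem \eqref{eq:con} is
\begin{enumerate}
\item[(a)] \np-hard on SSP instances in which no number exceeds $n^{10}$;
\item[(b)] $\Sigma_2^p$-hard on SSP instances with numbers encoded in binary.
\end{enumerate}
Moreover, no pseudopolynomial algorithm has ratio $n^{1-\eps}$ unless $\pp=\np$,
and no polynomial-time algorithm with an \np{} oracle has this ratio unless
$\pp^{\np}=\Sigma_2^p$.
\end{theorem}
\begin{proof}
Consider any instance that realizes a ladder with the slacks $\sigma_0=s+1$ and
$\sigma_t=t$ for $1\le t\le s$, and with a bound $K>s+1$. The follower minimizes
$\sigma(A)$ subject to $d(A)\le\sigma(A)$. A set realizing $(\emptyset,s+1)$ is
always feasible, so responses have slack at most $s+1$. A response with slack
$s+1$ has gain $0$. Consequently,
\begin{equation}\label{eq:window}
\mbox{every response of gain greater than $1$ has slack in }\{2,\dots,s\}.
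\end{equation}

Suppose that $S$ is isolated. Put $d_j=s/|S|$ on $S$ and $\tw_j=c+1$ on
$L\setminus S$. Every feasible set $A$ has $A\cap L\subseteq S$ and
$\sigma(A)\ge0$. So the feasible sets of slack at most $s$ are exactly those
realizing $(S,s)$, and every response has gain $s$.

Suppose that the ladder is divisible, and that a response $A$ to some strategy
has slack $t\in\{2,\dots,s\}$. Then $T=A\cap L\in\T_t$ and $d(T)\le t$. By
\eqref{eq:avg}, some $T_i\in\T_{t-1}$ satisfies
\[
d(T_i)\le\theta\,d(T)\le\theta t\le t-1 .
\]
A set realizing $(T_i,t-1)$ is then feasible and better than $A$, a
contradiction. So no response has slack in $\{2,\dots,s\}$, and $\OPT\le1$ by
\eqref{eq:window}.

Part (a) now follows from Lemma~\ref{lem:ladder}, applied with $\eps/2$.

For (b), let $L$ contain $s$ items of each type in
$\{1,\dots,m\}\times\{0,1\}$. A \emph{$(\xi,t)$-set} consists of $t$ items of
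type $(i,\xi_i)$ for every $i$, and of nothing else. Let $\T_s$ contain all
$(\xi,s)$-sets. For $1\le t<s$, let $\T_t$ contain the $(\xi,t)$-sets with $\xi$
refuted. If some $\xi$ is not refuted, its $(\xi,s)$-set is isolated. If every
$\xi$ is refuted, the ladder is divisible: partition a $(\xi,t)$-set into $t$
$(\xi,1)$-sets and take their complements in it.

The pairs $(T,\sigma_t)$ of this ladder can be verified by a circuit that counts
the items of each type and checks a refuting string $y$ where one is needed. Its
size is at most $s\,(|\varphi|\log s)^{O(1)}$, with an absolute constant in the
exponent. Take $s=|\varphi|^\kappa$ for a large constant $\kappa$ depending on
$\eps$. For all large $|\varphi|$, Lemma~\ref{lem:circuit} then yields an
instance with $s>n^{1-\eps}$.

Finally, run an algorithm of ratio $n^{1-\eps}$ on either construction. By the
above, the follower's optimal slack under the returned strategy lies in
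$\{2,\dots,s\}$ if and only if the ladder has an isolated set. This slack can be
computed by dynamic programming over the profits in case (a), and with the oracle
in case (b).
\end{proof}

\subsection{A tractable variant}\label{sec:variant}

In the third problem of \cite{pnp18}, whose payoff is also that of \cite{pnp19},
the leader collects the full revised weight of its packed items:
\begin{equation}\label{eq:var}
\sup_{\tw,\,A}\ \tw(A\cap L)\quad\mbox{s.t.}\quad
A\in\arg\max\{p(B): B\subseteq N,\ \tw(B)\le c\}.
\end{equation}
Here it costs \lead{} nothing to give an item away. This removes the choice of a
set to sell, on which the preceding lower bounds rest.

\begin{theorem}\label{th:varalg}
An optimal strategy for Problem~\eqref{eq:var} can be computed in time polynomial
in $p(N)$ and the input length.
\end{theorem}
\begin{proof}
For an integer $y\ge0$, let $\omega(y)$ be the least weight of a subset of $F$
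with profit at least $y$, or $\infty$ if there is none. Dynamic programming gives
these values. Call $y\in\{0,\dots,p(F)\}$ \emph{attainable} if some $\tw\ge0$
satisfies
\begin{equation}\label{eq:system}
\tw(L)=c-\omega(y),\qquad
\tw(U)<\omega\bigl(y+p(U)+1\bigr)-\omega(y)\quad\mbox{for all }U\subseteq L.
\end{equation}
Given the equation, the inequality for $U$ reads
$\tw(L\setminus U)+\omega(y+p(U)+1)>c$. So the inequalities hold exactly when no
feasible set has profit above $p(L)+y$.

We claim that $\OPT$ is the largest value of $c-\omega(y)$ over attainable $y$.
If $\tw$ solves \eqref{eq:system}, then $L$ together with a set defining
$\omega(y)$ is a response of gain $c-\omega(y)$. Conversely, let $A$ be a
response to any strategy, and let $y=p(A\cap F)$. Its gain is at most
$c-\omega(y)$. Set the weights of $L\setminus A$ to zero. No feasible set now has
profit above $p(A)+p(L\setminus A)=p(L)+y$, because deleting $L\setminus A$ from
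it leaves a set that was feasible before. Then raise one weight in $L$ until
$\tw(L)=c-\omega(y)$. This creates no new feasible set, so $y$ is attainable. The
claim follows.

It remains to test \eqref{eq:system} for each $y$. Let $L=\{1,\dots,\ell\}$.
Introduce a variable $x_{i,u}$ whenever some subset of $\{1,\dots,i\}$ has profit
$u$. Impose $x_{0,0}=0$ and, for every variable $x_{i-1,u}$ with $i\le\ell$,
\[
x_{i,u}\ge x_{i-1,u},\qquad x_{i,u+p_i}\ge x_{i-1,u}+\tw_i .
\]
For fixed $\tw$, the least solution has
$x_{\ell,u}=\max\{\tw(U):U\subseteq L,\ p(U)=u\}$. Add the constraints $\tw\ge0$,
$\tw(L)=c-\omega(y)$, $\eta\le1$, and
$x_{\ell,u}+\eta\le\omega(y+u+1)-\omega(y)$ whenever the right-hand side is
finite. Then \eqref{eq:system} is solvable exactly when these constraints have a
solution with $\eta>0$. Maximizing $\eta$ is a linear program with
$O(\ell\,p(L))$ variables and constraints, and it also yields $\tw$.
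\end{proof}

The dependence on the size of the numbers cannot be avoided, even when the leader
has only two weights to choose.

\begin{theorem}\label{th:varhard}
For binary input, Problem~\eqref{eq:var} is $\Sigma_2^p$-hard on SSP instances
with $\ell=2$.
\end{theorem}
\begin{proof}
Read $\xi$ as an integer in $[0,2^m)$. Let $L=\{1,2\}$ and $K=2^{m+3}$. By
Lemma~\ref{lem:circuit} we can realize the pairs $(\emptyset,2^{m+2}+1)$ and
$(\{2\},1)$ together with
\[
(\{1\},4\xi+3)\mbox{ for refuted }\xi,\qquad (L,4\xi+4)\mbox{ for all }\xi .
\]
With $d_j=\tw_j-w_j$, the follower again minimizes $\sigma(A)$ subject to
$d(A)\le\sigma(A)$, and responses have slack below $K$. We show that
$\OPT>w(L)$ if and only if some $\xi$ is not refuted.

Let a response $A$ have gain $w(A\cap L)+d(A)>w(L)$. Since $d(A)<K\le w_1,w_2$,
we have $L\subseteq A$ and $0<d(A)\le\sigma(A)$. So $\sigma(A)=4\xi+4$ for some
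$\xi$. A set realizing $(\{2\},1)$ must be infeasible, which gives $d_2>1$ and
thus $d_1<4\xi+3$. If $\xi$ were refuted, a set realizing $(\{1\},4\xi+3)$ would
be feasible and better than $A$.

Conversely, if $\xi$ is not refuted, put $d_1=4\xi+2$ and $d_2=2$. Feasible sets
have nonnegative slack, and every listed pair $(T,\sigma)$ with $\sigma<4\xi+4$
has $d(T)>\sigma$. So a set realizing $(L,4\xi+4)$ is a response, and its gain
exceeds $w(L)$.
\end{proof}

\section{Additive approximation}\label{sec:additive}

In the instances of Theorem~\ref{th:objhard}, the gain is a polynomially small
fraction of $Z$. We now show that Objective-control can be approximated
arbitrarily well, even for binary input, when the gain is a constant fraction
of~$Z$.

Let $\Phi(v)=\max\{v(B):w(B)\le c\}$. A feasible set $A$ is a
\emph{$\delta$-response} to $\tp$ if $\tp(A)\ge(1-\delta)\Phi(\tp)$. Let
$\OPT_\delta$ be the supremum of the gain over all strategies and all
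$\delta$-responses. Then $\OPT\le\OPT_\delta\le Z$, and $\OPT_\delta$ bounds what
\lead{} could earn against any known algorithm of relative error $\delta$.

\begin{theorem}\label{th:additive}
Let $1/\eta\ge2$ be an integer and $\delta=\eta^2$. For the Objective-control
problem, one can compute a strategy to which every $\delta$-response has gain at
least $\OPT_\delta-21\eta Z$. The running time is $(n/\delta)^{O(1/\delta)}$
times a polynomial in the input length.
\end{theorem}

The proof replaces the follower's optimality condition by $O(1/\delta)$
inequalities that are sums over the items. Guessing large items and bounding
small ones by an LP relaxation follows the schemes for knapsack interdiction in
\cite{cclw,cwz}. The last step is the discounting argument usually attributed to
Nisan, in the form used for contracts in \cite{drt}. Related schemes for a
contract with a single parameter appear in \cite{dsst}.

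\begin{proof}
Delete the items heavier than $c$; we may assume that some remain. The value $P$
of the LP relaxation of KP satisfies $Z\le P\le2Z$. Scale all profits so that
$P=n/\delta$. We consider nonnegative integer vectors $v$ that agree with
$\lfloor p\rfloor$ on $F$. The \emph{score} of a pair $(v,A)$ is
$\sum_{j\in A}(\lfloor p_j\rfloor-v_j)$. Our first goal is a pair with $A$
feasible and
\begin{equation}\label{eq:goal}
\Phi(v)\le v(A)+6n,\qquad \mbox{score at least }\OPT_\delta-n .
\end{equation}

\smallskip\noindent\emph{Rounding.}
Let $A^*$ be a $\delta$-response of gain $\gamma\ge0$ to a strategy $\tp^*$. We
may assume that $\tp^*$ vanishes on $L\setminus A^*$. Since
$\tp^*(A^*)\le p(A^*)\le P$, we have
$\Phi(\tp^*)\le\tp^*(A^*)/(1-\delta)\le\tp^*(A^*)+2n$. So
$v^*=\lfloor\tp^*\rfloor$ satisfies
\begin{equation}\label{eq:rounded}
v^*(L)\le P,\qquad \Phi(v^*)\le v^*(A^*)+3n,
\end{equation}
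and $(v^*,A^*)$ has score at least $\gamma-n$.

\smallskip\noindent\emph{Bounding the follower's optimum.}
A \emph{guess} first fixes a set $L_1\subseteq L$ and integers $v_j>n$ for
$j\in L_1$, with $v(L_1)\le P$. Thus $|L_1|\le1/\delta$. The items of
$L_0=L\setminus L_1$ will receive values in $\{0,\dots,n\}$. For
$i=0,\dots,2/\delta$, compute by dynamic programming the least weight $\omega_i$
of a subset of $F\cup L_1$ of $v$-value at least $in$. Let
$I=\{i:\omega_i\le c\}$. For each $i\in I$, the guess also fixes a multiplier
$\lambda_i$ of the form $a/w_j$ with $a\in\{0,\dots,n\}$ and $j\in N$. There are
$(n/\delta)^{O(1/\delta)}$ guesses. Writing $x^+=\max\{x,0\}$, define
\[
U_i(v)=(i+1)n+\lambda_i(c-\omega_i)
+\sum_{j\in L_0}\bigl\lceil(v_j-\lambda_iw_j)^+\bigr\rceil .
\]

Every $v$ consistent with the guess satisfies
\begin{equation}\label{eq:cert}
\Phi(v)\le\max_{i\in I}U_i(v).
\end{equation}
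Indeed, let $B$ be feasible and $i=\lfloor v(B\setminus L_0)/n\rfloor$. As
$v(B\setminus L_0)\le2P$, we have $i\in I$ and $w(B\cap L_0)\le c-\omega_i$.
Summing $v_j\le\lambda_iw_j+(v_j-\lambda_iw_j)^+$ over $B\cap L_0$ gives
$v(B)\le U_i(v)$.

On the other hand, some guess consistent with $v^*$ satisfies
\begin{equation}\label{eq:complete}
U_i(v^*)\le v^*(A^*)+6n\qquad\mbox{for all }i\in I.
\end{equation}
Take $L_1=\{j\in L:v_j^*>n\}$ and sort $L_0$ by nonincreasing $v_j^*/w_j$. For
$i\in I$, let $D$ be the longest prefix of weight at most $c-\omega_i$. Let
$\lambda_i$ be the ratio of the next item, or $0$ if $D=L_0$. Then
\[
\lambda_i(c-\omega_i)+\sum_{j\in L_0}(v^*_j-\lambda_iw_j)^+
=v^*(D)+\lambda_i\bigl(c-\omega_i-w(D)\bigr)\le v^*(D)+n .
\]
The union of $D$ and a set defining $\omega_i$ is feasible, so
$in+v^*(D)\le\Phi(v^*)$. The ceilings add at most $n$. Hence
$U_i(v^*)\le\Phi(v^*)+3n$, and \eqref{eq:rounded} gives \eqref{eq:complete}.

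\smallskip\noindent\emph{Dynamic programming.}
For each guess, process the items one at a time. Decide whether item $j$ belongs
to $A$ and, if $j\in L_0$, choose $v_j\in\{0,\dots,n\}$. A state records the
partial sums of $\lfloor p\rfloor(A)$, of $v(A)$, and of the $|I|$ sums occurring
in the $U_i(v)$. These are $O(1/\delta)$ integers in $[0,nP]$. For each state keep
a choice that minimizes $w(A)$. Accept a final state if $w(A)\le c$ and
$U_i(v)\le v(A)+6n$ for all $i\in I$.

Let $(v,A)$ be an accepted pair of largest score over all guesses. By
\eqref{eq:complete}, the state of $(v^*,A^*)$ is accepted for some guess, so this
score is at least $\gamma-n$. Taking the supremum over $\gamma$ and using
\eqref{eq:cert}, we obtain \eqref{eq:goal}.

\smallskip\noindent\emph{Discounting.}
Let $q$ agree with $v$ on $L$ and with $p$ on $F$, and let $g=p-q$. By
\eqref{eq:goal},
\[
\Phi(q)\le q(A)+7n,\qquad g(A)\ge\OPT_\delta-n\ge-n .
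\]
Return the strategy $\tp=(1-\eta)q+\eta p=q+\eta g$, whose margins are
$(1-\eta)g$. Since $\tp(A)=p(A)-(1-\eta)g(A)\le P+n\le2P$, every
$\delta$-response $B$ has $\tp(B)\ge(1-\delta)\tp(A)\ge\tp(A)-2n$. Therefore
\[
\eta\,g(B)\ge\eta\,g(A)+q(A)-q(B)-2n\ge\eta\,g(A)-9n .
\]
As $n=\eta^2P$, this gives
$g(B)\ge\OPT_\delta-10\eta P\ge\OPT_\delta-20\eta Z$. Since $\OPT_\delta\le Z$,
the gain $(1-\eta)g(B)$ is at least $\OPT_\delta-21\eta Z$.
\end{proof}

Unless $\pp=\np$, the running time cannot be made polynomial in $1/\eta$:
choosing $\eta=1/(21c)$ would separate the two cases in the proof of
Theorem~\ref{th:objhard}. Nor does such a scheme exist against {\sc Greedy}. The
reduction in \cite[Theorem~3]{pnp18} makes it \np-hard to distinguish a gain of
about $M$ from a gain of at most $b$, where $c=M+b$ and $M/b$ is arbitrarily
large. So, in terms of additive error, the optimal follower is the easier
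opponent.

\section{Conclusions}\label{sec:concl}

The exact pseudopolynomial algorithms for the two Stackelberg Subset Sum models
depend on the follower being greedy. Against an optimal follower, and assuming
$\pp\ne\np$, the best pseudopolynomial ratio is $\ln n$ to first order for
Objective-control, and $n$ to first order in the exponent for
Constraint-control. Uniform margins attain both bounds. The leader does better if
it collects the full revised weights, or if it accepts an additive error under
Objective-control.

Two questions remain. We did not try to minimize the exponent in $c\le n^{10}$,
and it would be interesting to know whether better ratios are possible when $c$
is close to linear in $n$. We also do not know whether the scheme of
Theorem~\ref{th:additive} can be implemented in time $f(\eta)$ times a fixed
polynomial in the input length.

\end{document}
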